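# Prediction error identification of linear dynamic networks with noise of unknown or nearly reduced rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weerts, Van den Hof and Dankers showed that maximum likelihood identification of a dynamic network with rank-reduced Gaussian noise is a constrained prediction error problem. They assume a known noise rank, a known node ordering, strictly proper modules and zero initial conditions. We remove these four conditions for stable, rationally parametrized model sets with a compact parameter domain. The estimate first minimizes the rank, and then the pseudo-determinant, of a residual covariance matrix. Our main result is that, on average over the true parameter, it attains the Cramér–Rao bound *uniformly* over compact sets of noise covariances, whether regular, singular or arbitrarily close to singular. This requires persistent excitation, identifiability, and initial conditions produced by the unobserved past of the network. For Gaussian noise and zero initial conditions no estimator does asymptotically better, even if it is given the covariance. Examples show that the bound can be discontinuous in the covariance, and that the averaging cannot be dropped in general.

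## 1 Introduction

In a large dynamic network a few disturbance sources often act on many measured nodes. The noise spectrum is then singular or nearly so, and some of the dynamics can be estimated far more accurately than the rest. We consider identification of the full network when the topology is known and all nodes are measured.

For full-rank Gaussian noise, the maximum likelihood (ML) estimate minimizes the determinant of the prediction error covariance and is asymptotically efficient (Åström, 1980; Ljung, 1999). For noise of reduced rank $p$, Weerts et al. (2018, Theorem 1) showed that it minimizes this determinant for the first $p$ prediction errors, subject to an exact linear relation with the others. They assume that $p$ and a suitable node ordering are known, that the modules are strictly proper, and that the initial conditions are zero. By linearizing the constraint they obtain a variance equal to the constrained Cramér–Rao bound of Stoica and Ng (1998). A transient can make the constraint infeasible, so they also propose a penalized criterion, whose weight is left open.

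Later work has taken several directions. Gevers et al. (2019) study identifiability under singular noise. Fonken et al. (2022) estimate the rank in a preliminary step and prove consistency of a multi-step method, given the correct rank. Cao et al. (2023) point out a minimum-phase restriction in the noise model of Weerts et al., and fit the deterministic relation between the signals separately. Hansson et al. (2025) treat ML with partial measurements under conditions that make the innovation covariance positive definite. Singular covariances also appear in linear regression (Srivastava and von Rosen, 2002; Kuntz and Rawlings, 2023), and Andrews and Guggenberger (2019) construct tests that are robust to them.

To our knowledge, the existing efficiency results for networks all keep the noise covariance fixed, and so do not cover the transition between full and reduced rank. The usual Taylor argument fails there. A noise direction of variance $\sigma^2$ permits an accuracy of $\sigma/\sqrt N$ from $N$ samples, while the linearization error is of order $1/N$ and may be much larger.

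We take three steps, under the assumptions of Sections 2 and 5.

- We derive the ML estimate for unknown rank, ordering and initial conditions, allowing algebraic loops (Theorem 1).
- We bound its noise-normalized error uniformly over all covariances and all initial conditions (Theorem 2).
- For identifiable model sets, and initial conditions generated by the network's own past, we prove that it attains the Cramér–Rao bound uniformly in the covariance, on average over the true parameter (Theorem 3). Theorem 4 is the matching Gaussian lower bound.

Sections 2 and 3 give the setting. Section 4 treats the likelihood, Section 5 the variance, and Section 6 contains two examples. Proofs are in the appendices.

## 2 Dynamic network definition

The $L$ node signals $w$ and $K\ge0$ excitation signals $r$ satisfy

$$w=G(q,\theta)w+R(q,\theta)r+H(q,\theta)\check e, \tag{1}$$

where $q^{-1}$ is the unit delay. The rational matrices $G,R,H$ are proper, $G$ has zero diagonal, and $I-G(\infty,\theta)$ is invertible. The matrix $H$ is square and monic, and the white noise $\check e$ has an arbitrary covariance.

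We impose no block structure on $H$. Every stable tall noise filter with a stable proper left inverse can be completed to a square, stably invertible one (Vidyasagar, 1985). Thus (1) does not require a minimum-phase $p\times p$ block.

Define

$$[A\;\;B]=(I-G(\infty))^{-1}H^{-1}[I-G\;\;R],\qquad X=\begin{bmatrix}A&-B\\0&I\end{bmatrix}.$$

Then $A(\infty)=I$, and (1) reads $Aw-Br=e$ with $e=(I-G(\infty))^{-1}\check e$. Write $e=\Sigma^{1/2}\xi$, where $\Sigma\ge0$ has rank $p$. Put

$$z=\begin{bmatrix}w\\r\end{bmatrix},\qquad \zeta=\begin{bmatrix}\xi\\r\end{bmatrix},\qquad D=\operatorname{diag}(\Sigma^{1/2},I_K).$$

**Assumption 1.** The set $\Theta\subset\mathbb R^n$ is compact and semi-algebraic, and contains the true parameter $\theta_0$. For $\theta\in\Theta$ there are monic scalar polynomials $c,\tilde c$ in $q^{-1}$, with stable inverses, such that $c$, $\tilde c$, $cX$ and $\tilde cX^{-1}$ are polynomials of degree at most $m$, where $m\geq1$. Their coefficients are rational functions of $\theta$ whose denominators do not vanish on $\Theta$.

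This covers the usual FIR, ARMAX, Box–Jenkins and innovation state-space parametrizations, also with shared parameters.

**Assumption 2.** The $\xi(t)$, $t\ge1$, are i.i.d. with zero mean, identity covariance and finite eighth moment. The signal $r$ is deterministic, bounded, quasi-stationary and persistently exciting of order $\mu+1$, where $\mu=4m$.

Data are observed for $t=1,\dots,N$, with $N>\mu$. Filters start from rest at $t=1$ unless stated otherwise. Let $\mathcal I(\theta)$ be the $m$-dimensional space of scalar sequences satisfying $c(q,\theta)s(t)=0$ for $t>m$. Whatever the signal values before $t=1$, a solution of the difference equation $cAw-cBr=ce$ satisfies

$$A(q,\theta_0)w-B(q,\theta_0)r=\Sigma^{1/2}\xi+s,\qquad s\in\mathcal I(\theta_0)^L. \tag{2}$$

We refer to (2) as *arbitrary initial conditions*.

The network is called *running* if $z=X(q,\theta_0)^{-1}D\zeta$ on all of $\mathbb Z$, for a fixed unobserved past with $\sup_{t\le0}\mathbb E|\zeta(t)|^2<\infty$. This special case of (2) includes zero and stationary initial conditions.

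## 3 The identification setup

The prediction error is $\varepsilon(t,\theta)=A(q,\theta)w(t)-B(q,\theta)r(t)$. Collect it in the $L\times N$ matrix $\mathcal E(\theta)$. Let $Q(\theta)$ be the orthogonal projector of $\mathbb R^N$ onto $\mathcal I(\theta)$, and set

$$\hat\Sigma_N(\theta)=\tfrac1N\,\mathcal E(\theta)\,(I-Q(\theta))\,\mathcal E(\theta)^T .$$

Write $\operatorname{pdet}$ for the product of the nonzero eigenvalues, with $\operatorname{pdet}0=1$.

**Definition 1.** The estimate $\hat\theta_N$ is any measurable solution of

$$\min_{\theta\in\Theta}\ \operatorname{pdet}\hat\Sigma_N(\theta)\quad\text{subject to}\quad \operatorname{rank}\hat\Sigma_N(\theta)=\min_{\theta'\in\Theta}\operatorname{rank}\hat\Sigma_N(\theta'). \tag{3}$$

The constraint set is nonempty and compact, and the objective is continuous on it. So (3) has a solution for every data record.

The model error is described by the filters

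$$F(\theta)=[I_L\;\;0]\big(X(\theta)X(\theta_0)^{-1}-I\big)D,\qquad Y(\theta)=\Sigma^{\dagger/2}F(\theta),$$

where $\Sigma^{\dagger/2}$ is the pseudo-inverse of $\Sigma^{1/2}$. By (2),

$$\varepsilon(\theta)=\Sigma^{1/2}\xi+F(\theta)\zeta+A(\theta)A(\theta_0)^{-1}s. \tag{4}$$

We have $F(\theta)=0$ exactly when $\theta$ and $\theta_0$ give the same transfer functions $T_{wr}=(I-G)^{-1}R$ and $A^{-1}\Sigma^{1/2}$.

For matrices, $|\cdot|$ is the Frobenius norm. For a stable filter $f=\sum_kf_kq^{-k}$ put

$$|f|^2=\sum_{k=0}^{\mu}|f_k|^2,\qquad \|f\|^2=\lim_{N\to\infty}\frac1N\sum_{t=1}^N\mathbb E|f(q)\zeta(t)|^2 .$$

Thus $\|Y(\theta)\|^2$ is the excess prediction error, with each noisy direction measured relative to its own noise level.

## 4 Rank minimization and maximum likelihood

Let $\xi$ be Gaussian. A hypothesis $\eta=(\theta,s,\Sigma)$, with $s\in\mathcal I(\theta)^L$, determines residuals $e_\eta=\varepsilon(\theta)-s$ and a law $\mathbb P_\eta$ of the data. These laws need not have a common dominating measure, so we compare them in pairs, following Kiefer and Wolfowitz (1956).

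Such a comparison requires a choice of Radon–Nikodym derivative. Let $L_\delta(\eta)$ be the ordinary Gaussian likelihood with $\Sigma$ replaced by $\Sigma+\delta I$, and put

$$\psi(\eta,\eta')=\lim_{\delta\downarrow0}\frac{L_\delta(\eta)}{L_\delta(\eta)+L_\delta(\eta')}.$$

We call $\hat\eta$ an ML estimate if its support contains the data and $\psi(\hat\eta,\eta)\ge\frac12$ for every competing $\eta$.

**Theorem 1.** *Let Assumption 1 hold and let $\xi$ be standard Gaussian white noise.*

1. *The limit $\psi(\eta,\eta')$ exists on the union of the two supports and is a version of $d\mathbb P_\eta/d(\mathbb P_\eta+\mathbb P_{\eta'})$.*
2. *In any family of hypotheses, retain those with $e_\eta(t)\in\operatorname{ran}\Sigma$ for all $t$, and among these the ones of smallest $\operatorname{rank}\Sigma$. The ML estimates are the retained hypotheses that maximize*
$$\log f(\eta)=-\frac N2\log\operatorname{pdet}\Sigma-\frac12\sum_{t=1}^Ne_\eta(t)^T\Sigma^\dagger e_\eta(t).$$
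3. *If $s$ and $\Sigma\ge0$ are unrestricted, the ML estimates of $\theta$ are exactly the solutions of (3). The corresponding estimate of $\Sigma$ is $\hat\Sigma_N(\hat\theta_N)$.*

**Proof.** See Appendix A. □

The next result needs neither Gaussian noise nor identifiability.

**Theorem 2.** *Under Assumptions 1 and 2 there are a constant $C$, events $\mathcal A_N$ and random variables $\beta_N$, none depending on $(\theta_0,\Sigma,s)$, with*

$$\mathbb P(\mathcal A_N^c)\le CN^{-2},\qquad \mathbb E\beta_N^4\le C,$$

*such that the following hold on $\mathcal A_N$, simultaneously for all $\theta_0\in\Theta$, all $\Sigma\ge0$ and arbitrary initial conditions.*

1. *$\ker\hat\Sigma_N(\theta)\subset\ker\Sigma$ for every $\theta$, with equality at $\hat\theta_N$.*
2. *$u^TF(\hat\theta_N)=0$ for every $u\in\ker\Sigma$.*
3. *$\sqrt N\,\|Y(\hat\theta_N)\|\le C\beta_N$.*

**Proof.** See Appendix B. □

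So the rank and the noise-free relations are found without a threshold. Along an eigenvector of $\Sigma$ with eigenvalue $\sigma^2$, the error is $O_P(\sigma/\sqrt N)$, however small $\sigma$ and however large the transient. The Borel–Cantelli lemma also gives $F(\hat\theta_N)\to0$ almost surely.

**Remark 1.** In part 2 of Theorem 1, take $s=0$ and $\Sigma=[I\;\;\Gamma^T]^T\Lambda[I\;\;\Gamma^T]$ with $\Lambda>0$ of size $p$. This gives the constraint and log-likelihood of Weerts et al. (2018, Theorem 1), up to the term $-\frac N2\log\det(I+\Gamma^T\Gamma)$. That term only distinguishes mutually singular hypotheses. It has no effect on $\mathcal A_N$, where every feasible $\Gamma$ is the true one.

**Remark 2.** As $\delta\downarrow0$, every limit point of minimizers of the smooth criterion $\det(\hat\Sigma_N(\theta)+\delta I)$ solves (3). This follows by expanding the determinant in powers of $\delta$: the coefficients are the elementary symmetric functions of the eigenvalues, which are continuous and nonnegative.

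## 5 Asymptotic variance and the Cramér–Rao bound

### 5.1 Variance of maximum likelihood estimates

Let $\dot Fh$ be the derivative of $F$ at $\theta_0$ in the direction $h$, and put $Y_h=\Sigma^{\dagger/2}\dot Fh$. Define

$$\mathcal H=\{h:\dot Fh=\Sigma^{1/2}Y_h\},\qquad \nu=\dim\mathcal H,\qquad h^TJh=\|Y_h\|^2,$$

with $J$ symmetric. If the columns of $S$ are an orthonormal basis of $\mathcal H$, set

$$P(\theta_0,\Sigma)=S(S^TJS)^\dagger S^T, \tag{5}$$

with $P=0$ when $\nu=0$. For an identifiable model with $\Sigma>0$, this is the classical bound $J^{-1}$. For singular $\Sigma$, the space $\mathcal H$ is the null space of the linearized constraint, and (5) is the constrained bound used by Weerts et al.

**Assumption 3.** $\Theta_0$ is a closed ball in the interior of $\Theta$, and $\mathcal C$ is a compact set of positive semidefinite matrices. For every $(\theta_0,\Sigma)\in\Theta_0\times\mathcal C$, $F(\theta)=0$ implies $\theta=\theta_0$, and $\dot Fh=0$ implies $h=0$.

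For example, if $\theta\mapsto T_{wr}$ is injective with injective derivative, one can take $\mathcal C=\{\Sigma:0\le\Sigma\le\bar\sigma^2I\}$.

Let $d$ be the Prokhorov distance between laws. We measure the departure from efficient behaviour by

$$\begin{aligned}\Delta_N(\theta_0,\Sigma)={}&d\big(\sqrt N(\hat\theta_N-\theta_0),\,\mathcal N(0,P)\big)+d\big(N\|Y(\hat\theta_N)\|^2,\,\chi^2_\nu\big)\\&+\big|N\,\mathbb E(\hat\theta_N-\theta_0)(\hat\theta_N-\theta_0)^T-P\big|.\end{aligned}$$

The second term resolves the nearly noise-free directions, which are invisible at the scale $N^{-1/2}$.

**Theorem 3.** *Let Assumptions 1–3 hold and let the network be running.*

1. *Uniformly in the noise covariance,*
$$\lim_{N\to\infty}\ \sup_{\Sigma\in\mathcal C}\int_{\Theta_0}\Delta_N(\theta_0,\Sigma)\,d\theta_0=0. \tag{6}$$
2. *For fixed $\Sigma\in\mathcal C$, $\Delta_N(\theta_0,\Sigma)\to0$ at every interior point of $\Theta_0$ near which $\nu(\cdot,\Sigma)$ is constant. These points form an open set of full measure.*
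3. *If $X$ is affine in $\theta$, then $\Delta_N\to0$ uniformly on $\Theta_0\times\mathcal C$.*

**Proof.** See Appendix D. □

In (6) the rank, eigenvalues and eigenvectors of $\Sigma$ may vary with $N$ in any way within $\mathcal C$.

The proof replaces the Taylor argument by a geometric one. Identify a filter with its first $\mu+1$ coefficients, and consider the subsets of Euclidean space

$$M(\theta_0,\Sigma)=\{(\theta-\theta_0,Y(\theta)):\theta\in\Theta,\ F(\theta)=\Sigma^{1/2}Y(\theta)\},$$

$$T(\theta_0,\Sigma)=\{(h,Y_h):h\in\mathcal H\}.$$

Call a sequence $(N_j,\theta_j,\Sigma_j)$ with $N_j\to\infty$ *flat* if, for each $b$, the points of norm at most $b$ in either of $\sqrt{N_j}\,M(\theta_j,\Sigma_j)$ and $T(\theta_j,\Sigma_j)$ are uniformly within $o(1)$ of the other set.

**Lemma 1.** *Let Assumption 1 hold and let $\Omega\subset\Theta$ be an open ball.*

a. *For fixed $\Sigma$, the points of $\Omega$ near which $\nu(\cdot,\Sigma)$ is constant form an open set of full measure. At such a point, $M$ is near the origin a smooth manifold with tangent space $T$.*

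b. *For any $N_j\to\infty$ and $\Sigma_j\ge0$, there is a subsequence along which $(N_j,\theta,\Sigma_j)$ is flat for almost every $\theta\in\Omega$.*

**Proof.** See Appendix C. □

We show that the limit of the rescaled sets is invariant under translation by its own points. This idea comes from the theory of tangent measures (Preiss, 1987; Mattila, 2005; Le Donne, 2011). There, one fixed object is magnified. Here the set changes with $j$, and its bounded algebraic complexity provides the control.

### 5.2 A lower bound for all estimators

**Theorem 4.** *Let Assumptions 1–3 hold, with Gaussian noise and zero initial conditions. There is a sequence $\epsilon_N\to0$ such that*

$$\int_{\Theta_0}N\,\mathbb E\big(a^T(\tilde\theta_N-\theta_0)\big)^2d\theta_0\ \ge\ \int_{\Theta_0}a^TP(\theta_0,\Sigma)a\,d\theta_0-\epsilon_N$$

*for every $\Sigma\in\mathcal C$, every unit vector $a$ and every estimator $\tilde\theta_N$. The estimator may be biased and may depend on $\Sigma$.*

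**Proof.** See Appendix E. □

By (6), the estimate (3) attains this bound uniformly in $\Sigma$, without knowing $\Sigma$ or that the network starts from rest.

### 5.3 Over-parametrized noise models

A fully parametrized $H$ can violate Assumption 3 at singular $\Sigma$, because only its action on the range of the noise affects the data. For fixed $\Sigma$, the identifiable parameters still have the variance (5).

**Proposition 1.** *Let Assumptions 1 and 2 hold, let the network be running, and fix $\Sigma\ge0$. Let $\alpha$ be a subvector of $\theta$ such that, for all $\theta,\theta_0\in\Theta$, $F(\theta)=0$ implies $\alpha=\alpha_0$. Then for almost every interior point $\theta_0$ of $\Theta$, $\sqrt N(\hat\alpha_N-\alpha_0)$ converges in law to a centred normal vector whose covariance is the $\alpha$-block of (5).*

**Proof.** See Appendix F. □

## 6 Examples

Both examples have Gaussian noise and, unless stated otherwise, start from rest.

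**Example 1 (a discontinuous bound).** Let $\Theta$ be a compact interval in $(-1,1)$, and

$$w_1=\theta q^{-1}w_2+e_1,\qquad w_2=\theta q^{-1}w_1+e_2,\qquad \Sigma=\begin{bmatrix}1&\gamma\\\gamma&1\end{bmatrix},\quad 0\le\gamma\le1 .$$

The sum and difference of the nodes are independent autoregressions with coefficients $\theta$ and $-\theta$. Each contributes $1/(1-\theta_0^2)$ to $J$ if its noise is nonzero. Hence

$$P=\tfrac12(1-\theta_0^2)\quad(\gamma<1),\qquad P=1-\theta_0^2\quad(\gamma=1).$$

By part 3 of Theorem 3, the estimate (3) follows this jump.

Now take a $\Theta$-valued estimator that does not use $\gamma$ and is continuous at almost every record generated with $\gamma=1$. For fixed $N$, its integrated risk is continuous at $\gamma=1$. By Theorem 4, along some sequence $\gamma_N\to1$ with $\gamma_N<1$, its integrated risk is asymptotically at least *twice* that of (3). This applies to the penalized criterion of Weerts et al. with $\Gamma=1$, for every deterministic sequence of penalty weights.

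If $\gamma=1$ and the initial conditions make $w_1-w_2$ nonzero, then $w_1-w_2$ is a geometric sequence that reveals $\theta_0$ exactly. Thus Theorem 3 cannot extend to arbitrary initial conditions.

**Example 2 (the average over $\theta_0$ is needed).** Let $r$ have unit power, and

$$w_1=\theta r+e_1,\qquad w_2=\theta^2r,\qquad\Sigma=\operatorname{diag}(1,0),$$

with $0$ interior to $\Theta_0$. Assumption 3 holds, and $P=0$ for $\theta_0\ne0$.

The values $\theta_0=\pm N^{-1/2}$ give the same $w_2$. They give Gaussian records $w_1$ with identity covariance, whose means are at distance $2+o(1)$. So every estimator gets the sign wrong, at one of the two values, with probability bounded away from zero. Its normalized mean square error there does not tend to $P=0$. Hence no estimator satisfies (6) with a supremum in place of the integral.

At $\theta_0=0$ the estimate is exact on $\mathcal A_N$, although (5) gives $P=1$. The linearized variance formula therefore needs a regularity condition such as the one in part 2 of Theorem 3.

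## 7 Conclusions

Minimizing the rank and then the pseudo-determinant of the residual covariance gives the Gaussian ML estimate without knowledge of the noise rank, node ordering or initial conditions. For identifiable running networks, it attains the Cramér–Rao bound uniformly across changes of rank, on average over the true parameter. The results concern the global solution of (3), with exact data and the true system in the model set. Undermodelling and the cost of the optimization are not addressed.

## Appendix A. Proof of Theorem 1

The map $w\mapsto e_\eta$ is affine and block lower triangular, with identity diagonal blocks. Hence the support

$$\mathcal S_\eta=\{w:e_\eta(t)\in\operatorname{ran}\Sigma\text{ for all }t\}$$

is an affine space of dimension $Np$. Diagonalizing $\Sigma$ shows that on $\mathcal S_\eta$,

$$L_\delta(\eta)=(2\pi)^{-NL/2}\delta^{-N(L-p)/2}\big(f(\eta)+o(1)\big).$$

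Off $\mathcal S_\eta$, it is exponentially small in $1/\delta$. This proves the existence of $\psi$, and part 2.

For part 1 we may assume $p\le p'$. Suppose first that the supports differ. Then $\mathbb P_{\eta'}(\mathcal S_\eta)=0$, and $\psi=0$ on $\mathcal S_{\eta'}\setminus\mathcal S_\eta$. Also $\psi=1$ on $\mathcal S_\eta$ if $p<p'$, and on $\mathcal S_\eta\setminus\mathcal S_{\eta'}$ if $p=p'$. In both cases $\psi=1$ holds $\mathbb P_\eta$-almost surely, as required.

If the supports coincide, varying the last sample shows that $\operatorname{ran}\Sigma=\operatorname{ran}\Sigma'$. The map $e_\eta\mapsto e_{\eta'}$ is then a unit triangular bijection of $(\operatorname{ran}\Sigma)^N$, and so preserves volume. The density ratio is therefore $f(\eta)/f(\eta')$, in agreement with $\psi$.

For part 3, put $\hat s=\mathcal E(\theta)Q(\theta)$. Then

$$\sum_te_\eta(t)e_\eta(t)^T=N\hat\Sigma_N(\theta)+(s-\hat s)(s-\hat s)^T.$$

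Feasibility forces $\operatorname{ran}\Sigma\supset\operatorname{ran}\hat\Sigma_N(\theta)$, and $(\theta,\hat s,\hat\Sigma_N(\theta))$ is feasible. So the smallest feasible rank is the one in (3), and at that rank the two ranges agree. On this common range the usual Gaussian maximization gives $s=\hat s$ and $\Sigma=\hat\Sigma_N(\theta)$. The maximum is $-\frac N2\log\operatorname{pdet}\hat\Sigma_N(\theta)$ plus a constant. □

## Appendix B. Proof of Theorem 2

Choose $\rho_0<\rho<1$ such that the poles of $1/c$ and $1/\tilde c$ have modulus at most $\rho_0$ throughout $\Theta$. Let $\mathcal R$ consist of the filters $f=b/a$, where $a$ is a monic scalar polynomial, $b$ is a matrix polynomial, both have degree at most $\mu$, and the poles of $1/a$ have modulus at most $\rho_0$. Let $\mathcal R_0$ consist of those members that act on $\zeta$ and are strictly proper in $\xi$. Both classes are invariant under left multiplication by constant matrices. This is why the constants below do not depend on $\Sigma$.

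For $f\in\mathcal R$,

$$|f_k|\le C\rho^k|f|,\qquad |f|/C\le\|f\|\le C|f|, \tag{B.1}$$

where the second statement concerns filters acting on $\zeta$. Indeed, $b=af$ shows that $|b|$ and $|f|$ are comparable. Cauchy's estimate for $1/a$ gives the decay, and hence the upper bound. Persistent excitation gives $|b|\le C\|b\|=C\|af\|\le C'\|f\|$.

Every linear combination of $Y(\theta)$ and $Y_h$ lies in $\mathcal R_0$, with denominator $c(\theta)c(\theta_0)^2\tilde c(\theta_0)$. So does $F(\theta)$.

Write $\Xi=[\xi(1)\cdots\xi(N)]$. Signals on $1,\dots,N$ are treated as row vectors.

**Lemma 2.** *There are $\mathcal A_N,\beta_N$ with the probability and moment bounds of Theorem 2 such that, on $\mathcal A_N$,*

$$\tfrac34NI\le\Xi\Xi^T\le\tfrac54NI,\qquad\beta_N^2\le N/6,$$

*and*

$$N|f|^2+|g|^2\le C|y|^2,\qquad |\Xi y^T|\le\beta_N|y| \tag{B.2}$$

*for every scalar signal $y(t)=f(q)\zeta(t)+g_{t-1}$ with $f\in\mathcal R_0$ and $g\in\mathcal R$.*

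*Proof.* Set $\zeta(t)=0$ for $t\le0$ in this proof. Let $C_N(i,k)=N^{-1}\sum_t\zeta(t-i)\zeta(t-k)^T$, and let $C_\infty(i,k)$ be the limit of its mean. Define

$$\omega_N=\sum_{i,k\ge0}\rho^{i+k}|C_N(i,k)-C_\infty(i,k)|,\qquad \sigma_0=\sum_{t\ge1}\rho^t|\zeta(t)|,$$

$$\sigma_N=N^{-1/2}\Big(\Big|\sum_t\xi(t)r(t)^T\Big|+\sum_{k\ge1}\rho^k\Big|\sum_t\xi(t)\zeta(t-k)^T\Big|\Big).$$

The entries of $N(C_N-\mathbb EC_N)$, and of the sums over $t$ in $\sigma_N$, are sums of martingale differences with uniformly bounded fourth moments. By Burkholder's inequality their $L^4$ norms are at most $C\sqrt N$. Also $\mathbb EC_N(i,k)\to C_\infty(i,k)$ boundedly.

Hence $\sigma_0$ and $\sigma_N$ are bounded in $L^4$. Moreover, $\omega_N$ is at most a deterministic $o(1)$ plus a variable of $L^4$ norm $O(N^{-1/2})$. For fixed $\epsilon>0$, the event

$$\mathcal A_N=\{\omega_N\le\epsilon,\ \sigma_0+\sigma_N\le\epsilon\sqrt N\}$$

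therefore has probability $1-O(N^{-2})$.

By (B.1), for $f\in\mathcal R_0$,

$$\Big|\frac1N\sum_t|f\zeta(t)|^2-\|f\|^2\Big|\le C\omega_N|f|^2,\qquad \Big|\sum_t\xi(t)(f\zeta(t))^T\Big|\le C\sqrt N\sigma_N|f|. \tag{B.3}$$

Similarly,

$$\Big|\sum_tg_{t-1}f\zeta(t)\Big|\le C\sigma_0|g||f|,\qquad\Big|\sum_tg_{t-1}\xi(t)\Big|\le C\sigma_0|g|.$$

On $\mathcal A_N$ the cross term in $|y|^2$ is thus at most $C\epsilon(N|f|^2+|g|^2)$. For small $\epsilon$ this gives the first inequality in (B.2). The second follows with $\beta_N=C(\sigma_0+\sigma_N)$. Reducing $\epsilon$ gives the remaining claims. □

Work on $\mathcal A_N$. By (4),

$$\mathcal E(\theta)(I-Q(\theta))=\Sigma^{1/2}\Xi+V(\theta),$$

where every $u^TV(\theta)$ is a signal as in Lemma 2, with $f=u^TF(\theta)$. Its transient part, including the term removed by $Q(\theta)$, has denominator $c(\theta)c(\theta_0)\tilde c(\theta_0)$.

*The rank.* Let $u\in\ker\hat\Sigma_N(\theta)$, $a=\Sigma^{1/2}u$ and $y=u^TV(\theta)$. Then $y=-a^T\Xi$, so (B.2) gives $|y|^2\le|a|\beta_N|y|$. Consequently

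$$\tfrac34N|a|^2\le|y|^2\le\beta_N^2|a|^2\le\tfrac16N|a|^2,$$

and $a=0$. This proves $\ker\hat\Sigma_N(\theta)\subset\ker\Sigma$.

At $\theta_0$ the projected residual is $\Sigma^{1/2}\Xi(I-Q(\theta_0))$, so equality holds there. The minimal rank is therefore $p$, and $\theta$ is feasible in (3) exactly when the two kernels agree. For such $\theta$ and $u\in\ker\Sigma$ we have $u^TV(\theta)=0$. Then (B.2) gives $u^TF(\theta)=0$. This proves parts 1 and 2.

*The error bound.* The case $p=0$ is trivial. Otherwise, let the rows of $O$ be an orthonormal basis of $\operatorname{ran}\Sigma$. Put

$$W=O\Xi\Xi^TO^T,\qquad \tilde V=O\Sigma^{\dagger/2}V(\theta),\qquad W_\theta=(O\Xi+\tilde V)(O\Xi+\tilde V)^T.$$

For feasible $\theta$,

$$\operatorname{pdet}\hat\Sigma_N(\theta)=\operatorname{pdet}\Sigma\cdot\det(W_\theta/N). \tag{B.4}$$

For a unit vector $u$, (B.2) gives

$$2|u^TO\Xi\tilde V^Tu|\le2\beta_N|\tilde V^Tu|\le\tfrac12|\tilde V^Tu|^2+2\beta_N^2.$$

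With $\kappa=1-3\beta_N^2/N\in[\frac12,1]$, it follows that $W_\theta\ge\kappa(W+\frac12\tilde V\tilde V^T)$. Using $\det(I+Z)\ge1+\operatorname{tr}Z$ for $Z\ge0$, we get

$$\det W_\theta\ge\kappa^p\det W\,\Big(1+\frac{2|\tilde V|^2}{5N}\Big).$$

At $\theta=\hat\theta_N$ the left side is at most $\det W_{\theta_0}\le\det W$. Hence

$$|\tilde V|^2\le\tfrac52N(\kappa^{-p}-1)\le C\beta_N^2.$$

Applying (B.2) to the rows of $\tilde V$ gives $N|Y(\hat\theta_N)|^2\le C\beta_N^2$. Part 3 follows from (B.1). □

## Appendix C. Proof of Lemma 1

We use two facts from Bochnak et al. (1998, Chapters 2 and 9). Projections of semi-algebraic sets are semi-algebraic. The fibres of a semi-algebraic set under a coordinate projection have a uniformly bounded number of connected components.

In this appendix filters are multiplied modulo $q^{-\mu-1}$. Square filters then act as finite block Toeplitz matrices. We write $\theta$ for the base point.

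**Step 1: the spaces $T$.** The space $T(\theta,\Sigma)$ is the kernel of

$$(h,Y)\mapsto\big(\dot Fh-\Sigma^{1/2}Y,\ (I-\Sigma\Sigma^\dagger)Y\big).$$

After clearing a fixed nonvanishing denominator, this is a polynomial matrix in $\theta$ whose degree is bounded independently of $\Sigma$. Choose a largest set of its rows that is independent at some point, and call that submatrix $E$. Then $d_\Sigma=\det(EE^T)$ is a nonzero polynomial.

Where $d_\Sigma\neq0$, the dimension $\nu$ is constant and the orthogonal projector onto $T$ is

$$\Pi_\Sigma=I-E^T(EE^T)^{-1}E.$$

This proves the first claim of part (a).

Scale $d_\Sigma$ to have unit coefficient norm. The polynomial matrix $d_\Sigma\Pi_\Sigma$ has bounded degree and norm at most $C|d_\Sigma|$, so its coefficients are bounded. Along a subsequence, both $d_{\Sigma_j}$ and $d_{\Sigma_j}\Pi_{\Sigma_j}$ converge, the former to some $d_\infty\neq0$.

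The set $\Omega'=\{\theta\in\Omega:d_\infty(\theta)\ne0\}$ is open and has full measure. On each of its compact subsets, $d_{\Sigma_j}$ has no zeros for large $j$, and $\Pi_{\Sigma_j}$ converges in $C^1$. Let $T_\infty(\theta)$ be the range of the limit.

**Step 2: the manifold property.** Consider the smooth map $\mathcal G(\theta)=X(\theta)^{-1}\operatorname{ran}D$ into a Grassmannian. The constraint defining $M(\theta,\Sigma)$ says that $X(\theta+h)X(\theta)^{-1}$ preserves $\operatorname{ran}D$. Equivalently, $\mathcal G(\theta+h)=\mathcal G(\theta)$.

Likewise, $\mathcal H$ is the kernel of the derivative of $\mathcal G$ at $\theta$. If $\nu$ is locally constant, the constant rank theorem shows that the level set is locally a manifold with tangent space $\mathcal H$. The set $M$ is the graph of the smooth map $Y$ over it. This proves part (a).

**Step 3: change of base point.** Let $\bar Y$ be $Y$ with $K$ zero rows appended. Then $(h,Y)\in M(\theta,\Sigma)$ exactly when $\theta+h\in\Theta$, the columns of the coefficients of $Y$ lie in $\operatorname{ran}\Sigma$, and

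$$X(\theta+h)X(\theta)^{-1}D=D(I+\bar Y).$$

Fix $y_1=(h_1,Y_1)\in M(\theta,\Sigma)$. The factor $I+\bar Y_1$ is invertible, because the constant term of $\bar Y_1$ is nilpotent. For every $\theta'\in\Theta$,

$$X(\theta')X(\theta)^{-1}D=X(\theta')X(\theta+h_1)^{-1}D\,(I+\bar Y_1).$$

Therefore

$$M(\theta,\Sigma)=y_1+\mathcal L_{y_1}M(\theta+h_1,\Sigma),\qquad \mathcal L_{y_1}(h,Y)=\big(h,Y(I+\bar Y_1)\big). \tag{C.1}$$

Here $|\mathcal L_{y_1}-I|\le C|y_1|$, with $C$ independent of $\Sigma$.

**Step 4: nearby base points have the same limits.** Put $\mathcal K_j(\theta)=\sqrt{N_j}M(\theta,\Sigma_j)$. Let $U$ be an open ball with rational centre and radius. The set

$$\{\theta\in\Omega:\mathcal K_j(\theta)\cap U\ne\emptyset\}$$

is the fibre at $(\sqrt{N_j},\Sigma_j^{1/2})$ of one semi-algebraic set. Membership is therefore decided by the signs of polynomials in $\theta$ whose number and degrees are bounded independently of $j$.

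Let $p_{j,U}$ be the product of those that are not identically zero, scaled to unit coefficient norm. Pass to a diagonal subsequence on which $p_{j,U}\to p_U\ne0$ for every $U$. This is the subsequence claimed in part (b).

Fix $\theta\in\Omega'$ outside the null set $\bigcup_U\{p_U=0\}$. For each $U$ there is a ball around $\theta$ on which $p_{j,U}$ has no zeros for large $j$. All the signs are constant on that ball. Hence, whenever $\theta_j\to\theta$,

$$\mathcal K_j(\theta_j)\cap U\neq\emptyset\iff\mathcal K_j(\theta)\cap U\ne\emptyset\qquad\text{for large }j. \tag{C.2}$$

We use Kuratowski convergence: $\mathcal K_j\to\mathcal K$ if every point of $\mathcal K$ is a limit of points $k_j\in\mathcal K_j$, and every accumulation point of such a sequence is in $\mathcal K$. Every sequence of closed sets has a convergent subsequence, and the limit is closed.

Let $\mathcal K$ be the limit of $\mathcal K_j(\theta)$ along a further subsequence. By (C.2), it is also the limit of $\mathcal K_j(\theta_j)$ for every $\theta_j\to\theta$. Since $T(\theta,\Sigma_j)\to T_\infty:=T_\infty(\theta)$, flatness follows once we show that every such $\mathcal K$ equals $T_\infty$.

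**Step 5: the limit is a group.** Let $k\in\mathcal K$, and choose $k_j\in\mathcal K_j(\theta)$ tending to $k$. By (C.1),

$$\mathcal K_j(\theta)=k_j+\mathcal L_j\mathcal K_j(\theta_j),\qquad\theta_j\to\theta,\quad\mathcal L_j\to I.$$

Taking limits gives $\mathcal K=k+\mathcal K$. Since $0\in\mathcal K$, the set $\mathcal K$ is an additive group.

The same identity, with Steps 1 and 2, has a second consequence. In any fixed ball and for large $j$, the set $\mathcal K_j(\theta)$ is a smooth manifold, and its tangent spaces converge uniformly to $T_\infty$.

**Step 6: the group is $T_\infty$.** Let $\pi$ be the orthogonal projector onto $T_\infty$. Fix $a\in T_\infty$, $0<\kappa<1$ and a bounded sequence $k_j\in\mathcal K_j(\theta)$. We claim that for large $j$ there is $y_j\in\mathcal K_j(\theta)$ with

$$\pi y_j=a,\qquad |y_j-k_j|\le|\pi k_j-a|/\kappa. \tag{C.3}$$

Let $y_j$ minimize $|\pi y-a|+\kappa|y-k_j|$ over the compact set $\mathcal K_j(\theta)$. Comparison with $k_j$ gives the inequality in (C.3), so the $y_j$ are bounded.

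Suppose $\pi y_j\ne a$. By Step 5 there is a unit tangent vector at $y_j$ within $o(1)$ of $(a-\pi y_j)/|a-\pi y_j|$. Along a curve with this velocity, the first term decreases at rate $1-o(1)$, while the second increases at rate at most $\kappa$. For large $j$ this contradicts minimality, which proves (C.3).

Take $k_j=0$. In the limit we obtain $y\in\mathcal K$ with $\pi y=a$ and $|y|\le|a|/\kappa$. Letting $\kappa\uparrow1$ gives $a\in\mathcal K$. Thus $T_\infty\subset\mathcal K$.

If the inclusion is strict, the group $\mathcal K$ contains some $k\ne0$ in $T_\infty^\perp$, and hence all its integer multiples. By (C.3) with $a=0$, each multiple is a limit of points of $\mathcal K_j(\theta)\cap T_\infty^\perp$. These points are isolated in that intersection, because $\pi$ is injective on their tangent spaces for large $j$.

The number of components of $\mathcal K_j(\theta)\cap T_\infty^\perp$ is then unbounded. But these sets are fibres of one semi-algebraic set, which is a contradiction. □

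## Appendix D. Proof of Theorem 3

**Step 1: moments.** Uniformly on $\Theta_0\times\mathcal C$,

$$|\theta-\theta_0|\le C|F(\theta)|,\qquad |h|\le C|\dot Fh|. \tag{D.1}$$

Otherwise, compactness would give either $\theta\ne\theta_0$ with $F(\theta)=0$, or a unit vector $h$ with $\dot Fh=0$. Both are excluded by Assumption 3.

Since $\mathcal C$ is bounded, it follows that $|h|\le C\|Y_h\|$ on $\mathcal H$. So $P$ is bounded. Theorem 2 gives $\sqrt N|\hat\theta_N-\theta_0|\le C\beta_N$ on $\mathcal A_N$. Off $\mathcal A_N$ we use the boundedness of $\Theta$. Together these give

$$N^2\,\mathbb E|\hat\theta_N-\theta_0|^4\le C. \tag{D.2}$$

In particular, $\Delta_N$ is uniformly bounded.

We now show that $\Delta_N\to0$ along every flat sequence with $(\theta_0,\Sigma)\in\Theta_0\times\mathcal C$. The sequence index is suppressed.

**Step 2: expansion of the criterion.** Filtering $z$ from the infinite past changes $\varepsilon(\theta)$ only by an element of $\mathcal I(\theta)^L$. Hence, if $F(\theta)=\Sigma^{1/2}Y(\theta)$,

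$$\mathcal E(\theta)(I-Q(\theta))=\Sigma^{1/2}(\Xi+Z)(I-Q(\theta)),$$

where $Z$ has columns $Z(t)=Y(q,\theta)\zeta(t)$, computed from the infinite past. Together with Appendix B, this shows that on $\mathcal A_N$ the feasible parameters in (3) are exactly those appearing in $M(\theta_0,\Sigma)$.

The impulse responses of $q^{-i}/c(q,\theta)$, $0\le i<m$, form a basis of $\mathcal I(\theta)$. Their first $m$ samples form a bounded unit triangular matrix, so their Gram matrix is uniformly positive definite. By (B.1),

$$|Q_{tt'}(\theta)|\le C\rho^{t+t'},\qquad|Q_{tt'}(\theta)-Q_{tt'}(\theta')|\le C\rho^{t+t'}|\theta-\theta'|. \tag{D.3}$$

Fix $b$. The following estimates are uniform over feasible $\theta$ with $\sqrt N|Y(\theta)|\le b$.

By (B.1), $\sum_t\rho^t|Z(t)|=O_P(N^{-1/2})$. So the terms of $W_\theta$ that contain both $Z$ and $Q$ are $o_P(1)$. The contribution of the past to $Z(t)$ is at most

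$$CbN^{-1/2}\rho^t\sum_{k\ge0}\rho^k|\zeta(-k)|,$$

so it changes $Z\Xi^T$ and $ZZ^T$ by $o_P(1)$. We obtain

$$W_\theta=W+O\big(Z\Xi^T+\Xi Z^T+ZZ^T-\Xi Q(\theta)\Xi^T\big)O^T+o_P(1),$$

where $O$ is the basis matrix of Appendix B. The bracket is $O_P(1)$ by (B.3) and (D.3), and $W/N\to I$ in probability.

Define

$$g_N(Y)=N^{-1/2}\sum_t\xi(t)^TY\zeta(t),\qquad \ell_N(Y)=2g_N(Y)+\|Y\|^2,$$

with filtering from rest. Expanding the logarithm of the determinant and using (B.3) gives

$$N\log\frac{\det W_\theta}{\det W}=\ell_N\big(\sqrt NY(\theta)\big)-\phi_N(\theta)+o_P(1), \tag{D.4}$$

where $\phi_N(\theta)=\operatorname{tr}(O\Xi Q(\theta)\Xi^TO^T)$. By (D.3),

$$|\phi_N(\theta)-\phi_N(\theta')|\le C\sigma_0^2|\theta-\theta'|. \tag{D.5}$$

For $p=0$ these statements hold trivially, with empty determinants equal to one.

**Step 3: minimization.** We compare the feasible set with its approximating space, in the manner of Chernoff (1954).

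Pass to a subsequence with constant $\nu$. Choose a basis $h_1,\dots,h_\nu$ of $\mathcal H$ with $h_i^TJh_k=\delta_{ik}$. These vectors are bounded, and $P=\sum_ih_ih_i^T$. Put $x_i=g_N(Y_{h_i})$ and $h^*=-\sum_ix_ih_i$. Then

$$\ell_N(Y_h)=\ell_N(Y_{h^*})+\|Y_{h-h^*}\|^2\qquad(h\in\mathcal H). \tag{D.6}$$

The vector $x$ is a sum of martingale differences. By (B.3) and polarization, their summed conditional covariances tend to $I$ in probability. Their summed fourth moments are $O(1/N)$. These two conditions imply $x\Rightarrow\mathcal N(0,I_\nu)$, by the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1).

Let $(\hat h,\hat Y)=\sqrt N(\hat\theta_N-\theta_0,Y(\hat\theta_N))$. This point and $(h^*,Y_{h^*})$ are bounded in probability. By flatness, there is $(h',Y_{h'})\in T$ within $o_P(1)$ of the first, and $(h'',Y'')\in\sqrt NM$ within $o_P(1)$ of the second.

Optimality of $\hat\theta_N$, with (B.4), (D.4) and (D.5), gives

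$$\ell_N(\hat Y)\le\ell_N(Y'')+o_P(1). \tag{D.7}$$

The differences $\hat Y-Y_{h'}$ and $Y''-Y_{h^*}$ belong to $\mathcal R_0$. So (B.1) and (B.3) turn (D.7) into

$$\ell_N(Y_{h'})\le\ell_N(Y_{h^*})+o_P(1).$$

By (D.6), $\|Y_{h'-h^*}\|=o_P(1)$. Therefore

$$\hat h=-\sum_ix_ih_i+o_P(1),\qquad\|\hat Y\|^2=|x|^2+o_P(1).$$

Along a further subsequence the $h_i$ converge, and both distances between laws in $\Delta_N$ tend to zero. By (D.2) the second moments converge as well. Every subsequence has such a further subsequence, so $\Delta_N\to0$.

**Step 4: conclusion.** If (6) failed, its integral would stay bounded away from zero along some sequence $(N_j,\Sigma_j)$. Apply Lemma 1(b) to the interior of $\Theta_0$. Along the resulting subsequence, $\Delta_{N_j}(\theta_0,\Sigma_j)\to0$ almost everywhere. Bounded convergence gives a contradiction.

Part 2 follows from Lemma 1(a), because magnifications of a fixed smooth manifold converge to its tangent space.

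In part 3, $F(\theta_0+h)=\dot Fh$. Thus $M$ and $T$ coincide for $|h|<\operatorname{dist}(\Theta_0,\Theta^c)$, and every sequence is flat. □

## Appendix E. Proof of Theorem 4

We adapt the van Trees argument (Gill and Levit, 1995). Since the laws of the data may be mutually singular, we integrate by parts in the variables $(\theta,\xi)$.

Suppose the inequality fails by a fixed positive amount along a sequence of $N\to\infty$, $\Sigma$, $a$ and estimators. Pass to the subsequence of Appendix C, Step 1, with $\Omega$ the interior of $\Theta_0$. We may assume that $a^T\tilde\theta_N$ is bounded, since projecting it onto $a^T\Theta_0$ reduces the error.

*A smooth direction.* At the base point $\theta$, the filter $Y_h$ has the known denominator $c(\theta)^2\tilde c(\theta)$. It is therefore a linear function of its first $\mu+1$ coefficients. Hence $\|Y_h\|^2=y^T\mathsf W(\theta)y$ for $y=(h,Y_h)$, where $\mathsf W$ is symmetric, smooth and independent of $\Sigma$.

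The minimizer of $\|Y_h\|^2-2a^Th$ on $T$ is

$$(Pa,Y_{Pa})=(\Pi_\Sigma\mathsf W\Pi_\Sigma+I-\Pi_\Sigma)^{-1}\Pi_\Sigma(a,0).$$

By (B.1) and (D.1), the inverted matrix is uniformly positive definite.

Take a smooth cutoff $0\le\chi\le1$ with compact support in $\Omega'$, and set $v=\chi Pa$. By Appendix C, Step 1, for large indices $v$ and $Y_v$ are smooth in $\theta$, and $v$, $Y_v$ and $\operatorname{div}v$ are uniformly bounded.

*Integration by parts.* On $\Omega\times\mathbb R^{LN}$ consider the flow

$$\dot\theta=v(\theta),\qquad\dot\xi(t)=Y_{v(\theta)}\zeta(t).$$

It leaves the data $z=X(\theta)^{-1}D\zeta$ unchanged. Indeed, $v\in\mathcal H$ gives

$$X(\theta)\dot z=\begin{bmatrix}(\Sigma^{1/2}Y_v-\dot Fv)\zeta\\0\end{bmatrix}=0.$$

The divergence of the flow is $\operatorname{div}v$, because $Y_v$ is strictly proper in $\xi$.

Let $u=a^T(\tilde\theta_N-\theta)$. Along the flow $\dot u=-a^Tv$, with no smoothness required of the estimator. Use the flow as a change of variables in $\int\mathbb Eu\,d\theta$, and differentiate at time zero. This is permitted because $v$ has compact support, the equation for $\xi$ is affine, and the density of $\xi$ is Gaussian. The result is

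$$\int\mathbb E[ub]\,d\theta=\int a^Tv\,d\theta,\qquad b=\operatorname{div}v-\sqrt N\,g_N(Y_v).$$

Now $Nu^2\ge2ub-b^2/N$. By (B.3), uniformly in $\theta$,

$$\mathbb Eb^2/N=\|Y_v\|^2+o(1)=\chi^2a^TPa+o(1).$$

Thus

$$\int N\,\mathbb Eu^2\,d\theta\ge\int(2\chi-\chi^2)\,a^TPa\,d\theta-o(1).$$

The matrix $P$ is bounded, and $\chi$ can be chosen equal to one outside a set of arbitrarily small measure. This contradicts the assumed gap. □

## Appendix F. Proof of Proposition 1

Let $\tau(\theta)$ consist of the first $\mu+1$ coefficients of $X(\theta)^{-1}D$. By the identity in Appendix C, Step 3, the constraint defining $M$ depends on $\theta$ only through $\tau(\theta)$. So does $Y(\theta)$ when the constraint holds. Moreover, $F(\theta)=0$ exactly when $\tau(\theta)=\tau(\theta_0)$. Hence $\alpha$ is a function of $\tau$.

Let $k$ be the generic rank of the derivative of the rational map $\tau$. Then $\tau(\Theta)$ is semi-algebraic of dimension $k$. Each of the following lies in a semi-algebraic set of smaller dimension (Bochnak et al., 1998, Sections 2.8, 2.9 and 9.1):

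- the set of points near which $\tau(\Theta)$ is not a smooth $k$-manifold;
- the relative boundary of $\tau(U\cap\Theta)$ in $\tau(\Theta)$, for each rational open ball $U$.

The preimages of these semi-algebraic sets have empty interior, and so are null. Take an interior point $\theta_0$ outside all of them, at which $\tau'$ has rank $k$ and $\nu$ is locally constant.

*An identifiable slice.* Let $\Theta'$ be a small closed ball around $\theta_0$ in $\theta_0+(\ker\tau'(\theta_0))^\perp$. Then $\tau$ maps $\Theta'$ diffeomorphically onto a neighbourhood of $\tau(\theta_0)$ in $\tau(\Theta)$. The model set $\Theta'$ therefore satisfies (D.1) at $\theta_0$.

Since $\ker\tau'=\ker\dot F\subset\mathcal H$, the value of $\nu$ for $\Theta'$ is $\nu-(n-k)$. This is locally constant, so Appendix C, Step 2, gives flatness. The covariance (5) for $\Theta'$, regarded as a matrix on $\mathbb R^n$, equals $P$.

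*Nearby fibres.* Suppose that $\tau(\theta_j)\to\tau(\theta_0)$, and that $\tau_j\to\tau(\theta_0)$ within $\tau(\Theta)$. Then

$$\operatorname{dist}\big(\theta_j,\ \Theta\cap\tau^{-1}(\tau_j)\big)\to0. \tag{F.1}$$

To see this, let $\theta_*$ be a limit point of the $\theta_j$, and let $U$ be a rational ball containing it. The point $\tau(\theta_0)=\tau(\theta_*)$ lies in $\tau(U\cap\Theta)$ and not on its relative boundary. So $\tau_j\in\tau(U\cap\Theta)$ for large $j$, and $U$ can be arbitrarily small.

*The limit law.* By Theorem 2, $\tau(\hat\theta_N)\to\tau(\theta_0)$ in probability. With probability tending to one, some $\hat\theta_N'\in\Theta'$ has the same values of $\tau$, $Y$ and $\alpha$ as $\hat\theta_N$.

Apply Appendix D, Step 3, to $\hat\theta_N'$ in the model set $\Theta'$. Only (D.7) needs a new justification. By (F.1), the competitor used there can be replaced by a parameter with the same $\tau$ that lies within $o_P(1)$ of $\hat\theta_N$. Then (D.4) and (D.5), which do not use Assumption 3, give (D.7).

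Hence $\sqrt N(\hat\theta_N'-\theta_0)\Rightarrow\mathcal N(0,P)$. Taking the subvector $\alpha$ completes the proof. □
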